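# Optimal priority rules for switching between one-dimensional diffusions at a constant cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm operates one of $d$ activities at a time and pays the same fixed cost at each change. Every activity has an increasing profit function and its own state, a one-dimensional diffusion that is frozen while the activity is idle. This is a multi-armed bandit with switching costs. Assuming that the Gittins indices have a common range, we determine exactly when a single priority rule tells the firm where to switch, for all initial states and all values of the cost. This happens if and only if the ranking by Gittins indices agrees with the ranking by the values of never switching. The condition holds for identical activities in arbitrary states, and for geometric Brownian motions with power profits whose exponents satisfy an explicit relation. Under it, the firm should always enter the best-ranked activity and leave it at a first passage time. The successive thresholds are nonrandom and nonincreasing, and they solve a deterministic maximization problem.

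**Key words:** Optimal switching, multi-armed bandit, switching costs, Gittins index, priority rule.

**MSC Classification:** 60G40, 93E20, 90B36.

## 1 Introduction

Optimal switching is the standard model for a firm that moves between several activities under uncertainty and pays for each move. A solution must say when to leave the current regime and which regime to enter. Most explicit solutions concern a single one-dimensional state. Ly Vath and Pham [13] treated two regimes for a geometric Brownian motion; see [3], [15], [18] for other diffusions and more regimes. For a common power profit, they found that the form of the optimal strategy depends on the diffusion coefficients only through the ranking of $\hat V_1$ and $\hat V_2$, the values of never switching.

Here we ask how far such a ranking can guide a firm whose $d$ activities each have their own state. The state may be the yield of a mine, or the posterior probability that a project is good, and it moves only while the activity is operated. The regimes then have different degenerate diffusion operators on a $d$-dimensional space, and the one-dimensional methods of [13] do not apply.

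Without costs this is the bandit problem of Gittins [10], solved for diffusions by Karatzas [12]: one operates the activity with the largest Gittins index. With costs, Banks and Sundaram [2] proved that no index policy is optimal in general. Asawa and Teneketzis [1] restricted the times at which a switch need be considered. Their indices are studied as a heuristic in [14], and approximation algorithms for related problems appear in [11]. Exact solutions are known for a class of deterministic two-armed problems [8], and when there is an infinite supply of identical untried arms [4]. We know of no published exact solution for an arbitrary finite number of diffusion arms, even identical ones.

We separate the two decisions, and ask a priority rule only to select the regime that is entered. The cost $g$ is the same for all switches, profits are increasing, and the Gittins indices have a common range. The natural rankings are the Gittins ranking when $g=0$ and the ranking by $\hat V_i$ when $g=\infty$. We prove the following for every $d\ge2$.

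⋆ If these two rankings agree, their common ranking is optimal for every $g>0$ and from every initial state, however far apart the activities are. Each visit ends at a first passage time, and the thresholds form a nonrandom nonincreasing sequence (Theorem 4.1).

⋆ If they disagree somewhere, no priority rule given by continuous strictly increasing functions is optimal for all costs (Theorem 4.2).

There is no conflict with [2], because the thresholds depend on the states of all activities. They are given by a deterministic maximization problem and satisfy explicit equations. We claim neither a closed form for them in general, nor uniqueness for these equations.

The main difficulty is that a low-ranked activity could be worth operating briefly, because its movement helps to plan the use of the others. Lemmas 4.3 and 4.4 show that this information is never worth more than one switching cost. The resulting property resembles Scarf's $K$-convexity [16]. Our change of variables is close to that of Dayanik and Karatzas [7]. The idea of replacing arms by deteriorating ones comes from the cost-free theory, see [9].

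Section 2 sets up the problem. Section 3 introduces deterministic schedules and a verification lemma. The two theorems are stated and proved in Section 4, and a technical lemma is proved in the Appendix.

## 2 Formulation of the switching problem

Let $d\ge2$, $\mathbb I_d=\{1,\dots,d\}$ and $r>0$. Let $W$ be a Brownian motion on a filtered space satisfying the usual conditions. For each $i\in\mathbb I_d$ we are given an open interval $\mathcal O_i$ and locally Lipschitz functions $b_i$ and $\sigma_i>0$ on it. We assume that the solution of
$$d\hat X^i_t=b_i(\hat X^i_t)\,dt+\sigma_i(\hat X^i_t)\,dW_t\tag{2.1}$$
never leaves $\mathcal O_i$. Write $R_ih(x)=E_x\int_0^\infty e^{-rt}h(\hat X^i_t)\,dt$. Throughout the paper the profit functions satisfy:

**(H1)** $f_i$ is continuous and strictly increasing, and $R_i|f_i|$ and $R_i[(f_i^-)^2]$ are finite.

The value of staying in regime $i$ forever is $\hat V_i=R_if_i$.

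A strategy $\alpha$ from regime $\kappa_0=i$ consists of stopping times $0=\tau_0\le\tau_1\le\dots\le\infty$ tending to infinity, and of $\mathcal F_{\tau_n}$-measurable regimes $\kappa_n\ne\kappa_{n-1}$. We put $I_t=\kappa_n$ on $[\tau_n,\tau_{n+1})$. The state $X=(X^1,\dots,X^d)$ starts at $x\in\prod_j\mathcal O_j$ and follows
$$dX^j_t=1_{\{I_t=j\}}\big(b_j(X^j_t)\,dt+\sigma_j(X^j_t)\,dW_t\big).$$
For a switching cost $g>0$, set
$$J_i(x,\alpha)=E\Big[\int_0^\infty e^{-rt}f_{I_t}(X^{I_t}_t)\,dt-g\sum_{n\ge1}e^{-r\tau_n}\Big],$$
$$v_i(x)=\sup_\alpha J_i(x,\alpha),\qquad v(x)=\max_i v_i(x).$$
Terms containing $e^{-r\tau}$ vanish when $\tau=\infty$. The function $v$ is the value when the first regime is chosen freely.

**Definition 2.1** *A priority rule is a family $P=(P_i)$ of continuous strictly increasing functions $P_i:\mathcal O_i\to\mathbb R$. A strategy follows $P$ if $\kappa_n$ maximizes $j\mapsto P_j(X^j_{\tau_n})$ for every $n\ge0$ with $\tau_n<\infty$. The rule is optimal for the cost $g$ if, for every $x$, the supremum of the expected profit over strategies that follow $P$ equals $v(x)$.*

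**Remark 2.1** Costs of the form $g_{ij}=g+h_j-h_i$, some of which may be negative, reduce to a constant cost when $f_i$ is replaced by $f_i-rh_i$. This is the summation by parts of [13, Remark 2.1]. Our assumptions then concern the modified profits.

## 3 Gittins indices, schedules and verification

We begin with integrability.

**Lemma 3.1** *Under every strategy the discounted running profit is integrable, and $E[e^{-r\tau_n}\hat V_j^-(X^j_{\tau_n})]\to0$ for each $j$.*

**Proof.** Let $h_j\ge0$ with $R_jh_j$ finite. Between two switches one coordinate follows (2.1) and the others are constant. The strong Markov property gives, by induction on $n$,
$$E\Big[\int_0^{\tau_n}e^{-rt}h_{I_t}(X^{I_t}_t)\,dt+e^{-r\tau_n}\sum_jR_jh_j(X^j_{\tau_n})\Big]\le\sum_jR_jh_j(x_j).$$
The choice $h_j=|f_j|$ proves the first claim. For $h_j=(f_j^-)^2$, Jensen's inequality gives $(\hat V_j^-)^2\le R_jh_j/r$. By the Cauchy–Schwarz inequality, $E[e^{-r\tau_n}\hat V_j^-(X^j_{\tau_n})]\le C(Ee^{-r\tau_n})^{1/2}\to0$. □

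We recall two classical facts [5, Chapter II], omitting the subscript $i$. The equation $\frac12\sigma^2u''+bu'=ru$ has positive solutions $\varphi$ (strictly decreasing) and $\psi$ (strictly increasing) such that
$$E_x[e^{-rT_z}]=\varphi(x)/\varphi(z),\qquad z\le x,\tag{3.1}$$
$$Rh(x)=\varphi(x)\int_{z<x}\psi h\,d\mu+\psi(x)\int_{z>x}\varphi h\,d\mu.\tag{3.2}$$
Here $T_z$ is the hitting time of $z$, and $\mu$ is a multiple of the speed measure.

Since $T_z\to\infty$ as $z\downarrow\inf\mathcal O_i$, the function $s_i=1/\varphi_i$ is an increasing bijection from $\mathcal O_i$ onto an interval $(0,\bar s_i)$. We use it as a new coordinate, and write $s(x)=(s_1(x_1),\dots,s_d(x_d))$. Define
$$H_i(s_i(x))=s_i(x)\hat V_i(x),\qquad H_i(0)=0,\qquad M_i=\hat V_i-\frac{\varphi_i}{\varphi_i'}\hat V_i'.$$
The function $M_i$ is the Gittins index of [12], expressed as a lump sum.

**Lemma 3.2** *$H_i$ is continuous on $[0,\bar s_i)$. On $(0,\bar s_i)$ its derivative $G_i=H_i'$ is continuous and strictly increasing, and $G_i\circ s_i=M_i$.*

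**Proof.** By (3.1), $H(s(z))/s(x)=E_x\int_{T_z}^\infty e^{-rt}f(\hat X_t)\,dt$, which tends to $0$ as $z\downarrow\inf\mathcal O$. By (3.2), $(Rh/\varphi)'=(\psi/\varphi)'\int_{z>x}\varphi h\,d\mu$. Taking $h=f$ and $h\equiv r$, we get
$$G(s(x))=M(x)=\frac{(\hat V/\varphi)'(x)}{(1/\varphi)'(x)}=\frac{\int_{z>x}\varphi f\,d\mu}{r\int_{z>x}\varphi\,d\mu}.\tag{3.3}$$
This average of $f/r$ is continuous and strictly increasing in $x$. □

In particular $G_i$ is integrable at $0$, and $\hat V_i=H_i(s_i)/s_i$ is strictly increasing and strictly smaller than $M_i$.

We now describe the strategies with nonrandom thresholds. For a vector $s$ of any length, let $\pi(s)$ be the product of its coordinates and let $B(s)=\prod_j[0,s_j]$. When one coordinate is singled out, we write $s=(a,y)$. Put
$$\lambda_i(a,c)=H_i(a)-H_i(c)-gc,\qquad 0\le c\le a.$$
A *move* $a\to c$ lowers one coordinate, say the $i$-th, from its *entry level* $a$ to its *exit level* $c$. It takes $s=(a,y)$ to $s'=(c,y)$, and its *gain* is
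$$\pi(y)\lambda_i(a,c)=\int_{B(s)\setminus B(s')}G_i(t_i)\,dt-g\,\pi(s').\tag{3.4}$$
A *schedule* is a sequence of moves $s=s^0,s^1,s^2,\dots$. It *ends* when a coordinate reaches $0$; all later gains are then zero. The integrals in (3.4) are over disjoint sets, so their series converges absolutely. The total gain is thus defined in $[-\infty,\infty)$, and $\pi(s^n)\to0$ whenever it is finite.

A schedule defines a strategy. For a move $a\to c$ of coordinate $i$, operate regime $i$ until $s_i(X^i)$ first equals $c$. If this never happens, as when $c=0$, stay in regime $i$.

**Lemma 3.3** *If a schedule from $s(x)$ has finite total gain $\Sigma$, its strategy has expected profit at least $\Sigma/\pi(s(x))$.*

**Proof.** Let $T$ be the duration of a move $a\to c$. By (3.1) and the strong Markov property,
$$Ee^{-rT}=\frac ca,\qquad E\Big[\int_0^Te^{-rt}f_i(\hat X^i_t)\,dt-ge^{-rT}\Big]=\frac{\lambda_i(a,c)}a.$$
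The state at the end of each move is nonrandom. Hence the expected discount factor after $n$ moves is $\pi(s^n)/\pi(s^0)$. It tends to $0$, so the switching times tend to infinity. Summing over the moves gives $\Sigma/\pi(s^0)$. If a coordinate is moved twice in a row, the strategy saves a cost that the schedule counts. □

The next lemma bounds the profit of all strategies.

**Lemma 3.4** *Let $Z$ be a Borel function on $\prod_j[0,\bar s_j)$ that vanishes where $\pi=0$. Suppose that for each $i$, and each point $(a,y)$ with positive coordinates and $i$-th coordinate $a$, we have $Z(a,y)\ge\pi(y)H_i(a)$ and*
$$Z(t,y)-\pi(y)\big[H_i(t)+gt\big]\le Z(a,y)-\pi(y)H_i(a)+\beta\,\pi(y)(t-a),\qquad0\le t<\bar s_i,\tag{3.5}$$
*for some Borel function $\beta=\beta_i(a,y)\ge0$. Put $w(x)=Z(s(x))/\pi(s(x))$. Then every strategy satisfies*
$$J_i(x,\alpha)\le E\Big[\int_0^{\tau_1}e^{-rt}f_i(X^i_t)\,dt+e^{-r\tau_1}\big(w(X_{\tau_1})-g\big)\Big]\le w(x)-\beta_i(s(x))\big(1-Ee^{-r\tau_1}\big).\tag{3.6}$$

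**Proof.** Let $s(x)=(a,y)$ and $A=Z(a,y)/\pi(y)-H_i(a)-\beta a$. Taking $t=0$ in (3.5) shows that $A\ge0$. We have $w(x)=\hat V_i(x_i)+\beta+A\varphi_i(x_i)$. Dividing (3.5) by $t\pi(y)$ gives
$$w(X_{\tau_1})-g\le\hat V_i(X^i_{\tau_1})+\beta+A\varphi_i(X^i_{\tau_1}).$$
Now $E[\int_0^{\tau_1}e^{-rt}f_i(X^i_t)\,dt+e^{-r\tau_1}\hat V_i(X^i_{\tau_1})]=\hat V_i(x_i)$, and $e^{-rt}\varphi_i(\hat X^i_t)$ is a positive supermartingale. This proves the second inequality in (3.6).

Applying that inequality conditionally at each $\tau_n$, we see that
$$E\Big[\int_0^{\tau_n}e^{-rt}f_{I_t}(X^{I_t}_t)\,dt-g\sum_{k=1}^ne^{-r\tau_k}+e^{-r\tau_n}w(X_{\tau_n})\Big]$$
is nonincreasing in $n$. Since $w(x)\ge\hat V_1(x_1)$, Lemma 3.1 shows that its limit is at least $J_i(x,\alpha)$. □

## 4 Optimal priority rules and the solution of the problem

In this section we also assume:

**(H2)** The functions $M_1,\dots,M_d$ have the same range.

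The answer depends on the following condition.

**(C)** For all $i,j$, the equality $M_i(x_i)=M_j(x_j)$ implies $\hat V_i(x_i)=\hat V_j(x_j)$.

By (H2) and strict monotonicity, (C) says that $(M_i)$ and $(\hat V_i)$ rank the regimes in the same way at every state. Both (H2) and (C) hold when all regimes have the same dynamics and profit function.

### 4.1 The two rankings agree

Assume (C). Let $S_i=G_i^{-1}$, and let $V(\ell)$ be the common value of $\hat V_i$ at the point where $M_i=\ell$. Then $H_i(S_i(\ell))=V(\ell)S_i(\ell)$. Differentiating in the Stieltjes sense gives
$$d\log S_i(\ell)=\frac{dV(\ell)}{\ell-V(\ell)}.$$
So the $S_i$ are proportional, and we can multiply the $\varphi_i$ by constants to make them equal. With this normalization, $H_i=H$, $G_i=G$, $\lambda_i=\lambda$ and $\bar s_i=\bar s$ do not depend on $i$. The ranking by $\hat V_i$ is then the ranking by $s_i$.

Let $U(s)$ be the supremum of the total gains of the schedules from $s$.

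**Theorem 4.1** *Assume (H1), (H2) and (C). Let $g>0$, and let $x$ be any initial state.*

*1) We have $v(x)=U(s(x))/\pi(s(x))$, and $v_i(x)=v(x)$ for every $i$ that maximizes $\hat V_i(x_i)$.*

*2) There is a nonrandom sequence $c_1\ge c_2\ge\dots\ge0$, stopped at its first zero if it has one, for which the following strategy attains $v(x)$. At stage $n$, enter a regime $j$ with the largest current value of $\hat V_j(X^j)$, and keep it until $s_j(X^j)$ first equals $c_n$. In particular, the priority rule $(\hat V_i)$ is optimal for every cost.*

*3) Let $a_n$ be the $n$-th largest of $s_1(x_1),\dots,s_d(x_d),c_1,\dots,c_{n-1}$, and let $p_n=c_n/a_n$. Then*
$$v(x)=\sum_{n\ge1}p_1\cdots p_{n-1}\,\frac{\lambda(a_n,c_n)}{a_n},\tag{4.1}$$
*and $(c_n)$ maximizes this sum among nonincreasing sequences with $0\le c_n\le a_n$. If $c_n>0$, then*
$$G(c_n)\big(1-p_{n+1}\cdots p_{n'-1}\big)=-g+\sum_{k=n+1}^{n'-1}p_{n+1}\cdots p_{k-1}\,\frac{\lambda(a_k,c_k)}{a_k}.\tag{4.2}$$
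*Here $n'$ is the next stage that uses the regime of stage $n$. If there is none, the sequence is finite and $n'-1$ is its last stage.*

*4) If the $f_i$ are bounded below, the sequence is finite. The number of switches is then bounded by a nonrandom constant depending on $x$ and $g$.*

*5) For any initial regime $i$, the value is that of a one-dimensional stopping problem, in which only $X^i$ moves:*
$$v_i(x)=\sup_\tau E\Big[\int_0^\tau e^{-rt}f_i(X^i_t)\,dt+e^{-r\tau}\big(v(X_\tau)-g\big)\Big].\tag{4.3}$$

**Example 4.1** Let regime $i$ be a geometric Brownian motion with drift $b_i<r$ and volatility $\sigma_i$. Let $f_i(x)=k_ix^{\gamma_i}$ with $k_i>0$ and $0<\gamma_i\le1$. Denote by $m_i^-$ the negative root of $\frac12\sigma_i^2m(m-1)+b_im=r$. Then
$$\hat V_i(x)=\frac{k_ix^{\gamma_i}}{r-b_i\gamma_i+\frac12\sigma_i^2\gamma_i(1-\gamma_i)},\qquad M_i=\Big(1-\frac{\gamma_i}{m_i^-}\Big)\hat V_i.$$
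Thus (H1) and (H2) hold, and (C) holds exactly when $q=-m_i^-/\gamma_i$ does not depend on $i$.

In that case we may take $s_i=\hat V_i^{\,q}$. Let $z_n=a_n^{1/q}$ and $\zeta_n=c_n^{1/q}$ be the values of $\hat V$ on entering and leaving stage $n$. If $N$ is the number of positive thresholds, (4.1) becomes
$$v(x)=z_1+\sum_{n=1}^N\Big(\frac{\zeta_1\cdots\zeta_n}{z_1\cdots z_n}\Big)^q(z_{n+1}-\zeta_n-g).$$
When $N\ge1$, the last of the equations (4.2) reads $\zeta_N=\frac q{q+1}(z_{N+1}-g)$.

**Example 4.2** Let $X^j$ be the posterior probability that project $j$ is good, when its output is observed with Brownian noise. Then $d\hat X=\sigma\hat X(1-\hat X)\,dW$ and $f(x)=x$. The theorem applies to any number of independent projects with the same $\sigma$ and arbitrary priors in $(0,1)$.

**Economic interpretation.**
Under (C), the cost affects when the firm moves but not where it moves. It enters the activity it would choose if it could never move again. Since the thresholds are nonincreasing, abandoned activities are reopened in the order in which they were left, if ties are broken accordingly. An untried activity joins this rotation when it becomes the best one. Equation (4.2) says that the firm leaves an activity when its Gittins index equals the discounted average profit of the coming absence, net of all switching costs.

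The proof rests on four lemmas about $U$. The first is proved in the Appendix. For $y$ with $d-1$ coordinates, let $\Gamma^*(y)$ be the supremum of the gains of all finite lists of moves from $y$, computed in dimension $d-1$. The empty list is allowed.

**Lemma 4.1**
*(i) $U$ is symmetric and upper semicontinuous, and $U(s)\to0$ when $\pi(s)\to0$ within a compact subset of $[0,\bar s)^d$. Optimal schedules exist. Before it ends, an optimal schedule has no move $a\to a$ and never moves the same coordinate twice in a row.*

*(ii) $U$ is convex in each coordinate.*

*(iii) If $G(a)\ge0$ and $U(\cdot,y)$ is differentiable at $a$, then $\partial_aU(a,y)\le\pi(y)G(a)+\Gamma^*(y)$.*

By the definition of $U$,
$$U(a,y)\ge\pi(y)\lambda(a,c)+U(c,y),\qquad c\le a,\tag{4.4}$$
with equality along an optimal schedule. With convexity, this gives
$$U(b,y)-U(e,y)\ge(b-e)\,\pi(y)\,\frac{\lambda(a,c)}{a-c},\qquad c<a\le e\le b.\tag{4.5}$$

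We shall often *shift* $G$ by a constant $k$, replacing $H(t)$ by $H(t)+kt$. By (3.4), this adds $k\pi$ to $U$ and leaves optimal schedules unchanged. The next three statements are invariant under shifts.

**Lemma 4.2** *From every point there is an optimal schedule that always moves a largest coordinate, with ties broken as we wish. Its exit levels are nonincreasing until it ends.*

**Proof.** *Step 1.* Let $\pi(s)>0$, and let the first coordinate $b$ be a largest one. We show that some optimal schedule starts by moving it.

Suppose first that an optimal schedule never ends and never moves this coordinate. Shift $G$ so that $U(s)=0$. Some move $a\to c$ of the schedule then has $\lambda(a,c)\ge0$. This forces $G(a)\ge0$, and since $a\le b$ we get $\lambda(b,c)\ge\lambda(a,c)\ge0$. Insert the move $b\to c$ at the start. The later gains are multiplied by $c/b$ and still sum to zero, so the new schedule is optimal.

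Otherwise some optimal schedule moves the first coordinate, because after the end we may make the move $b\to0$ at no gain or loss. Choose one in which the first such move, $b\to e$, comes as early as possible. Suppose it is preceded by a move $a\to c$ of another coordinate, and let $z$ denote the remaining $d-2$ coordinates. By minimality the schedule has not ended before the move $a\to c$, so $c<a\le b$ and $\pi(z)>0$. If $c=0$ we take $e=0$. The two moves gain $\pi(z)[b\lambda(a,c)+c\lambda(b,e)]$.

⋆ If $e\le a$, replace them by $b\to c$ followed by $a\to e$, and exchange the two labels afterwards. The total gain changes by
$$\pi(z)\big[(a-c)(H(b)-H(a))-(b-a)\lambda(a,c)\big].$$
This is nonnegative, since $H(b)-H(a)\ge(b-a)G(a)$ and $\lambda(a,c)\le(a-c)G(a)$.

⋆ If $e>a$, reverse the order of the two moves. The total gain changes by
$$\pi(z)\big[(a-c)\lambda(b,e)-(b-e)\lambda(a,c)\big].$$
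This is nonnegative by (4.5), since $c>0$ and $U(b,c,z)-U(e,c,z)=c\pi(z)\lambda(b,e)$.

Both cases contradict minimality.

*Step 2.* Repeating Step 1 gives a schedule that always moves a largest coordinate and whose first $n$ gains sum to $U(s)-U(s^n)$. These sums are bounded, so $\pi(s^n)\to0$ by (3.4). Hence $U(s^n)\to0$ and the schedule is optimal.

*Step 3.* Let $a\to c$ and $b\to e$ be consecutive moves of this schedule, with $c>0$. They concern different coordinates, and $e<b\le a$. Suppose $e>c$. Replace them by $a\to e$ and $b\to c$, exchanging the labels afterwards. The total gain changes by
$$\pi(z)(e-c)(b-e)\Big[\frac{\lambda(b,e)}{b-e}-\frac{H(e)-H(c)}{e-c}-g\Big].$$
Take $t\in(c,e)$. The move $b\to e$ is at least as good as $b\to t$, so
$$U(e,c,z)-U(t,c,z)\ge c\pi(z)\big[H(e)-H(t)+g(e-t)\big].$$
Convexity of $U(\cdot,c,z)$ then gives $\frac{\lambda(b,e)}{b-e}\ge\frac{H(e)-H(t)}{e-t}+g$. As $H$ is strictly convex, the change in total gain is positive. This contradicts optimality. □

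The next inequality is the key step. We write $y\wedge a$ for the vector with coordinates $\min(y_j,a)$.

**Lemma 4.3** *For $a>0$, $0\le p\le a$ and every $y$,*
$$U(p,y)+\pi(y\wedge a)\lambda(a,p)\le\frac pa\,U(a,y)+\Big(1-\frac pa\Big)U(a,y\wedge a).\tag{4.6}$$

**Proof.** Fix $a$. We argue by induction on the number of coordinates of $y$ that exceed $a$, for all $p$ at once. If there are none, or if $p=0$, then (4.6) follows from (4.4). The cases $p=a$ and $\pi(y)=0$ are obvious.

So let $0<p<a$ and $\pi(y)>0$, and put $\theta=p/a$. Shift $G$ so that $\lambda(a,p)=0$. This has two consequences.

(a) By (4.5), $U$ is nondecreasing in each coordinate on $[a,\bar s)$.

(b) By (4.4), $U(p,\cdot)\le U(a,\cdot)$. By convexity, $U(c,\cdot)\le U(a,\cdot)$ for all $c\in[p,a]$.

Put $\Delta(y)=U(p,y)-\theta U(a,y)$. We must show that
$$\Delta(y)\le(1-\theta)U(a,y\wedge a).\tag{4.7}$$

Follow the schedule of Lemma 4.2 from $(p,y)$. When it moves $y=(b,z)$ to $(c,z)$, (4.4) gives
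$$U(p,b,z)-U(p,c,z)=p\,\pi(z)\lambda(b,c)\le\theta\big[U(a,b,z)-U(a,c,z)\big],\tag{4.8}$$
so that $\Delta(b,z)\le\Delta(c,z)$. As long as the exit levels exceed $a$, the moves concern coordinates of $y$ above $a$. They change neither $y\wedge a$ nor the number of such coordinates. There are finitely many of these moves, because $\pi\ge p\,\pi(y\wedge a)>0$ during them. We may therefore assume that $y=(b,z)$ and that the first move is $b\to c$ with $c\le a<b$. Put $z'=z\wedge a$, so that $y\wedge a=(a,z')$.

⋆ *Case $c\ge p$ or $\lambda(a,c)\ge0$.* By (b) or (4.4) respectively, $U(a,c,z')\le U(a,a,z')$. The induction hypothesis applies to $(c,z)$, and gives
$$\Delta(b,z)\le\Delta(c,z)\le(1-\theta)U(a,c,z')\le(1-\theta)U(a,a,z').$$

⋆ *Case $c<p$ and $\lambda(a,c)<0$.* We use symmetry to exchange the roles of $c$ and $p$. The induction hypothesis for the number $c$ and the vector $(p,z)$ gives
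$$\begin{aligned}U(p,c,z)+p\,\pi(z')\lambda(a,c)&\le\frac ca\,U(a,p,z)+\Big(1-\frac ca\Big)U(a,p,z')\\&\le\theta U(a,p,z)+(1-\theta)U(a,p,z').\end{aligned}$$
The second line uses (a) and $c/a<\theta$. Since $\lambda(a,p)=0$, we have $\lambda(b,c)=\lambda(b,p)+\lambda(a,c)$. Moreover $\pi(z)\lambda(a,c)\le\pi(z')\lambda(a,c)$. The equality in (4.8) now yields
$$\begin{aligned}U(p,b,z)&\le\theta\big[a\,\pi(z)\lambda(b,p)+U(a,p,z)\big]+(1-\theta)U(a,p,z')\\&\le\theta U(a,b,z)+(1-\theta)U(a,a,z'),\end{aligned}$$
by (4.4) and (b). Thus (4.7) holds in both cases. □

**Lemma 4.4** *The function $Z=U$ satisfies the assumptions of Lemma 3.4.*

**Proof.** The move $a\to0$ shows that $U(a,y)\ge\pi(y)H(a)$. It remains to prove (3.5). Fix $a>0$ and shift $G$ so that $G(a)=0$.

Consider the finite lists of moves $b_k\to c_k$ from $y$, in dimension $d-1$, such that $a\le c_k<b_k$. Call these lists *upper*. The gain of an upper list is $\pi(y)$ times
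$$\sum_k\Big(\prod_{l<k}\frac{c_l}{b_l}\Big)\frac{\lambda(b_k,c_k)}{b_k}.$$
Let $\beta(y)$ be the supremum of this sum. It is finite, and it is nonnegative because the empty list is allowed. It does not change when a coordinate of $y$ varies in $[0,a]$. It is Borel in $(a,y)$, since we may restrict $(c_k-a)/(b_k-a)$ to rational values. We prove (3.5) with this $\beta$.

⋆ *Case $t<a$.* Put $\rho=\lambda(a,t)/(a-t)\le0$. Take an upper list from $y$ to $\tilde y$, with gain $\Gamma$. By (4.4), $U(a,y)\ge a\Gamma+U(a,\tilde y)$. Note that $\tilde y\wedge a=y\wedge a$. Lowering to $a$, one at a time, the coordinates of $\tilde y$ that exceed $a$, we get from (4.5)
$$U(a,\tilde y)-U(a,y\wedge a)\ge a\rho\big[\pi(\tilde y)-\pi(y\wedge a)\big]\ge a\rho\big[\pi(y)-\pi(y\wedge a)\big].$$
Taking the supremum over upper lists gives
$$U(a,y)-U(a,y\wedge a)\ge a\,\pi(y)\beta(y)+a\rho\big[\pi(y)-\pi(y\wedge a)\big].$$
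Lemma 4.3 now yields
$$\begin{aligned}U(a,y)-U(t,y)&\ge\pi(y\wedge a)\lambda(a,t)+\frac{a-t}a\big[U(a,y)-U(a,y\wedge a)\big]\\&\ge\pi(y)\lambda(a,t)+(a-t)\pi(y)\beta(y).\end{aligned}$$
This is (3.5).

⋆ *Case $t\ge a$.* We claim that $\Gamma^*(y)\le\pi(y)(\beta(y)+g)$ for all $y$. By induction on the length of a list, it suffices to check that every move $(b,z)\to(c,z)$ satisfies
$$H(b)-H(c)+c\,\beta(c,z)\le b\big(\beta(b,z)+g\big).$$
On $[0,a]$ we have $G\le0$, and $\beta(\cdot,z)$ is a nonnegative constant. The left side is therefore nondecreasing in $c$ there, and we may assume $c\ge\min(a,b)$. If $c=b$ the inequality is clear. Otherwise $a\le c<b$, and the definition of $\beta$ gives $\lambda(b,c)+c\beta(c,z)\le b\beta(b,z)$. Adding $gc\le gb$ proves the claim.

By Lemma 4.1 (iii), the derivative of $u\mapsto U(u,y)-\pi(y)H(u)$ is at most $\pi(y)(\beta(y)+g)$ for almost every $u>a$. This function is locally Lipschitz, by convexity of $U(\cdot,y)$ and $H$. Integrating from $a$ to $t$ and using $g(t-a)\le gt$ gives (3.5). □

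**Proof of Theorem 4.1.**
1), 2) Lemmas 3.4 and 4.4 give $v_i(x)\le U(s(x))/\pi(s(x))$ for all $i$. By Lemma 3.3, the schedule of Lemma 4.2 attains this bound. It may start with any largest coordinate, and its strategy is the one described in 2).

3) The entry levels of this schedule are the $a_n$, and (4.1) is its total gain divided by $\pi(s(x))$. Every competing sequence also defines a schedule, so $(c_n)$ is a maximizer.

If the sequence is infinite, then $\pi(s^n)\to0$ forces $c_n\downarrow0$. Once $c_n\le\varepsilon$, all coordinates are at most $\varepsilon$ after $d$ further moves. Hence
$$\max_js^n_j\to0,\tag{4.9}$$
and every regime is used again. So $n'$ is well defined.

Now vary $c_n>0$ slightly, keeping the order of the regimes and the other exit levels fixed. This is possible because all entry levels strictly exceed the corresponding exit levels. Up to a positive factor, the terms of the total gain that depend on $c=c_n$ are
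$$-H(c)-gc+c\sum_{k=n+1}^{n'-1}p_{n+1}\cdots p_{k-1}\frac{\lambda(a_k,c_k)}{a_k}+p_{n+1}\cdots p_{n'-1}H(c).$$
The last product is zero if the regime is not used again. The derivative vanishes at $c_n$, which is (4.2).

4) By (3.3), $G(0^+)$ is finite. If $c_n>0$, comparison of the move $a_n\to c_n$ with the move $a_n\to0$ gives
$$\frac{U(s^n)}{\pi(s^n)}\ge\frac{H(c_n)}{c_n}+g\ge G(0^+)+g.$$
On the other hand, (3.4) gives $U(s^n)/\pi(s^n)\le G(\max_js^n_j)$. For an infinite sequence, these bounds contradict (4.9).

5) The inequality $\le$ is the first half of (3.6). For the converse, fix the frozen coordinates $y$ and let $\varepsilon>0$. By (A.1) below and continuity of $U(\cdot,y)$ on $(0,\bar s)$, an optimal schedule from $(a,y)$ gives an $\varepsilon$-optimal strategy from $(t,y)$ for all $t$ near $a$. Countably many such neighborhoods cover $(0,\bar s)$. We can therefore keep regime $i$ until $\tau$, pay at most $g$, and continue with a measurably chosen $\varepsilon$-optimal strategy. This proves (4.3). □

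**Remark 4.1** The analogous statement fails when the states jump, even for identical regimes with monotone dynamics. Take discrete time, discount factor $1/2$, cost $4$, and a profit equal to the state. Let the active state move by $17\to8\to0$ and $16\to0$, with $0$ absorbing. From $(17,16)$ both rankings prefer the first regime. Starting there yields at most $24$, whereas starting with the second yields $16+\frac{17-4}2+\frac84=24.5$.

### 4.2 The two rankings disagree

**Theorem 4.2** *Assume (H1) and (H2). If some priority rule is optimal for every $g>0$, then (C) holds. Thus, by Theorem 4.1, such a rule exists if and only if (C) holds.*

For the geometric Brownian motions of Example 4.1, such a rule therefore exists exactly when $\gamma_1/m_1^-=\dots=\gamma_d/m_d^-$.

**Proof.** *Step 1.* Define
$$U^0(s)=\int_{B(s)}\max_jG_j(t_j)\,dt,\qquad w^0(x)=\frac{U^0(s(x))}{\pi(s(x))}.$$
This is the cost-free value of Whittle [17] and Karatzas [12], written in our coordinates. Single out the $i$-th coordinate in $s(x)=(a,y)$, and put $\Omega(t)=U^0(t,y)/\pi(y)-H_i(t)$. Then $\Omega(0^+)=0$ and
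$$\Omega'(t)=\frac1{\pi(y)}\int_{B(y)}\Big(\max_{j\ne i}G_j(u_j)-G_i(t)\Big)^+du.$$
So $\Omega$ is nondecreasing and concave. Hence Lemma 3.4 applies to $U^0$ for every $g$, with $\beta=\Omega'(a)$. Moreover $\beta=0$ only if $i$ maximizes $M_j(x_j)$.

*Step 2.* We show that $v(x)\to w^0(x)$ as $g\to0$. Choose $\max_jM_j(x_j)=\ell_0>\ell_1>\dots>\ell_N$ in the common range, with steps at most $\varepsilon$. For $k=1,\dots,N$, lower to $G_j^{-1}(\ell_k)$ each coordinate $j$ that exceeds this value. Then lower one coordinate to zero.

On all the sets in (3.4) except the last, the integrand is within $\varepsilon$ of $\max_jG_j(t_j)$. The last set has arbitrarily small volume when $\ell_N$ is near the lower end of the range. The number of moves does not depend on $g$. Lemma 3.3 therefore gives $\liminf_{g\to0}v(x)\ge w^0(x)$, and Step 1 gives $v\le w^0$.

*Step 3.* Let $P$ be optimal for every $g$, and let $x$ be a state at which $i$ is the unique maximizer of $P_j(x_j)$. We claim that $i$ maximizes both $M_j(x_j)$ and $\hat V_j(x_j)$.

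A strategy that follows $P$ starts in regime $i$. It cannot switch before the exit time $\tau>0$ of $X^i$ from some fixed neighborhood of $x_i$. By (3.6),
$$v(x)\le w^0(x)-\beta\,(1-Ee^{-r\tau}).$$
Letting $g\to0$ gives $\beta=0$, so $i$ maximizes $M_j(x_j)$.

Next, the first inequality of (3.6) and the supermartingale property of $e^{-rt}\varphi_i(\hat X^i_t)$ give
$$\max_j\hat V_j(x_j)\le v(x)=v_i(x)\le\hat V_i(x_i)+\varphi_i(x_i)\sup_{0\le t<\bar s_i}\big[\Omega(t)-gt\big].$$
For any $\eta\in(0,\bar s_i)$, concavity shows that the supremum is at most $\Omega(\eta)$ once $g\ge\Omega'(\eta)$. It thus tends to $0$ as $g\to\infty$, and $i$ maximizes $\hat V_j(x_j)$.

*Step 4.* Suppose that (C) fails. By (H2), there is a state at which all the $M_j(x_j)$ are equal and some $\hat V_k(x_k)$ is not maximal. Increase $x_k$ slightly. We obtain a nonempty open set on which $k$ is the unique maximizer of $M_j(x_j)$ and does not maximize $\hat V_j(x_j)$. Since the $P_j$ are strictly increasing, this set contains a state at which $P_j(x_j)$ has a unique maximizer. This contradicts Step 3. □

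## Appendix: proof of Lemma 4.1

The proof uses compactness of the set of schedules, and then the explicit dependence of a schedule's gain on one initial coordinate.

(i) Symmetry is clear. Put $D(s)=\int_{B(s)}\sum_j|G(t_j)|\,dt$. By (3.4), and by considering a single move to $0$, we have $|U|\le D$. Within a compact set, $D(s)\to0$ as $\pi(s)\to0$, by absolute continuity of the integral.

Let $s_{(k)}\to s$, and take schedules from $s_{(k)}$ whose total gains are at least $U(s_{(k)})-1/k$. By (3.4), each satisfies $\sum_n\pi(s^n)\le C$ with $C$ independent of $k$. Hence $\pi(s^n)\le C/n$. The integrals in (3.4) after the $n$-th move contribute at most $D(s^n)$ in absolute value, and this tends to $0$ uniformly in $k$.

Pass to a subsequence realizing $\limsup_kU(s_{(k)})$. Then pass to a diagonal subsequence along which, for each $n$, the coordinate moved is eventually constant and the exit level converges. The limit is a schedule from $s$. The sums of the integrals converge, and Fatou's lemma applies to the costs. So the limit schedule has total gain at least $\limsup_kU(s_{(k)})$. This proves upper semicontinuity and, with $s_{(k)}=s$, existence.

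Deleting a move $a\to a$, or merging two consecutive moves of one coordinate, saves a term $g\pi(s^n)$. This term is positive before the end, which proves the last assertion of (i).

(ii) We may assume $\pi(y)>0$. Take $a>0$ and an optimal schedule from $(a,y)$. Suppose that it moves the first coordinate at or before its end, the first such move being $a\to c$ with $c<a$. Let the earlier moves take $y$ to $\tilde y$, with gain $\Gamma$ in dimension $d-1$. The same exit levels can be used from $(t,y)$ for every $t>c$. Hence
$$U(t,y)\ge U(a,y)+(t-a)\Gamma+\pi(\tilde y)\big[H(t)-H(a)\big]\quad\text{for $t$ near $a$},\tag{A.1}$$
the right side being the gain of this schedule from $(t,y)$. If the first coordinate is not moved, (A.1) holds without its last term, with $\Gamma=U(a,y)/a$ a limit of gains of finite lists. In both cases $\Gamma\le\Gamma^*(y)$, and $U(\cdot,y)$ has a local convex minorant that touches it at $a$.

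Suppose that $U(\cdot,y)$ rises above one of its chords. By upper semicontinuity, the difference has a smallest maximizer $a$, which is interior to the interval of the chord. The convex minorant at $a$, minus the chord, has a local maximum at $a$ and is therefore constant near $a$. Points just to the left of $a$ are then also maximizers, a contradiction.

(iii) At a point of differentiability, (A.1) shows that $\partial_aU(a,y)$ equals $\Gamma+\pi(\tilde y)G(a)$ or $\Gamma$. The bound follows from $\pi(\tilde y)\le\pi(y)$ and $G(a)\ge0$. □
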